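\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\F{\mathbb{F}}
\newcommand\JS{\mathbf{J}}
\newcommand\T{\mathcal{T}}
\newcommand\OO{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}

\title{Coordinate-free structural analysis of\\
differential-algebraic equation systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether the $\Sigma$-method succeeds on a differential-algebraic equation system (DAE) depends on how the system is written. The paper gives an iteration that decides whether an analytic DAE of any order can be rewritten so that its System Jacobian is not identically singular, with no equation differentiated and no variable added. It treats three classes of rewriting separately: constant linear changes of equations and variables; arbitrary recombination of the equations with a linear change of variables; and nonlinear changes of the variables and of the residuals. When the answer is yes, the iteration finds a form whose largest equation offset is as small as possible. This form is available at every point where a nonsingular Jacobian is attainable, except that in the third class a proper analytic set of points is excluded.

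For DAEs with a regular local matrix polynomial, success in the first class is equivalent to contraction of the modified Newton iteration matrices, uniformly for small steps. A similar result links the second class to the implicit Euler method. In the first class the finest fine-block form is unique. If its blocks are pairwise inequivalent, one fine-block graph describes the offsets of all linear coordinate systems in which the Jacobian is generically nonsingular.
\end{abstract}

\noindent{\small\textbf{Key words.} differential-algebraic equations, structural analysis, change of coordinates, offsets, block-triangular form, irreducibility, Frobenius theorem}

\smallskip
\noindent{\small\textbf{AMS subject classifications.} 34A09, 65L80, 58A17, 15A21}

\section{Introduction}

In \cite{PNT}, Pryce, Nedialkov and Tan study the objects that the $\Sigma$-method \cite{Pryce} attaches to a DAE. They prove that its fine blocks do not depend on the offsets used, and that a weighted digraph on these blocks describes all offset vectors. Throughout, the equations and variables may be permuted but are otherwise fixed. The present paper lets them change.

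The reason is a familiar weakness of structural analysis (SA), shared by the Pantelides algorithm \cite{Pantelides}. SA reads the sparsity of one particular formulation. It can fail on a well-posed problem, and then succeed once two equations are added together or a new unknown replaces an old one. A modeller who meets a singular System Jacobian therefore wants to know whether some other formulation would work, and which one is best.

Existing repairs answer a different question. The conversion methods of \cite{TNP} apply under sufficient conditions. Combinatorial relaxation \cite{Murota} has been developed for mixed matrices \cite{IOT} and for nonlinear DAEs \cite{Oki,OkiSong}. These methods may differentiate equations or enlarge the system, and they do not decide whether a change of coordinates would have been enough. Normal forms are known for first-order systems that are linear and analytic \cite{CP}, or that satisfy rank and involutivity conditions \cite{ChenRespondek}. Requiring a prescribed normal form, however, is stronger than requiring SA to succeed.

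\smallskip
We consider the three classes of reformulation named in the abstract, called L, R and N, and prove the following for real analytic DAEs.

First, one iteration decides in each class whether some reformulation has a System Jacobian that is nonsingular somewhere (Theorem~\ref{th:main}). If so, it produces one for which the largest number of times SA differentiates an equation is minimal. In classes L and R the result is exact at every point and the arithmetic cost is polynomial. In class N a negative answer holds at every point, and a positive one outside a proper analytic subset.

Second, success of SA up to reformulation is a numerical property. Suppose the matrix of an implicit step is nonsingular for small steps $h$. If SA succeeds at a point after a linear change, the modified Newton iteration matrices near it are contractions, uniformly in $h$. Otherwise some fixed product of them has an eigenvalue that grows like a negative power of $h$ (Theorem~\ref{th:newton}). Under a constant-degree hypothesis, class R is related in the same way to the error propagation matrices of the implicit Euler method (Theorem~\ref{th:euler}).

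Third, the main results of \cite{PNT} survive linear changes of coordinates. All finest fine-block forms have the same blocks (Theorem~\ref{th:unique}). If these blocks are pairwise inequivalent, one fine-block graph accounts for the offsets of every linear coordinate system in which SA can succeed (Theorem~\ref{th:fbg}).

The method is to replace an offset vector by a pair of flags of subspaces. One normally looks for the {\em smallest} offsets with $\min c_i=0$. For nonlinear changes this would require a largest integrable subspace of a given one, which need not exist. We look instead for the {\em largest} offsets with $\max c_i=0$. That requires only the smallest integrable subspace containing a given one, and every step is then forced.

\medskip
Section~\ref{sc:defs} recalls the $\Sigma$-method and defines the classes. Section~\ref{sc:flags} translates offsets into flags, and Section~\ref{sc:main} gives the iteration and the main theorem. Section~\ref{sc:num} treats discretisation and Section~\ref{sc:blocks} the fine blocks. Section~\ref{sc:concl} comments on use and cost.

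\medskip
Several ideas are borrowed. Optimising offsets over constant bases is the dual problem for the degree of a noncommutative determinant \cite{Hirai,HIOS}, and the bare decision problem for class L can also be solved from that theory. Our iteration is related to combinatorial relaxation, to generalised Wong sequences \cite{IKQS} and to the distribution algorithms of nonlinear control \cite{Isidori}. The scaling in the easy halves of Section~\ref{sc:num} is familiar for Hessenberg systems \cite{BCP}. Lemma~\ref{lm:bounded} is a standard trace argument, cf.\ \cite{Bass}. The proofs in Section~\ref{sc:blocks} are modelled on the Brauer--Nesbitt theorem \cite{CR} and on the theory of graduated orders \cite{Plesken}.

\section{Structural analysis and reformulation definitions}\label{sc:defs}

A {\sl slanted} word is being defined.

\subsection{Offsets and the System Jacobian}

The DAE is
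\begin{equation}\label{eq:dae}
 f(\xi)=0,\qquad \xi=(t,x,x',\ldots,x^{(q)}),
\end{equation}
where $x\in\R^n$, $q\ge1$, and $f:\Omega\to\R^n$ is analytic on a connected open set. Put $A_r=\partial f/\partial x^{(r)}$, with $A_r=0$ unless $0\le r\le q$. The entry $\sigma_{ij}$ of the {\sl signature matrix} is the largest $r$ with $(A_r)_{ij}\not\equiv0$, or $-\infty$ if there is none.

Integer vectors $c,d$ are {\sl feasible} if $d_j-c_i\ge\sigma_{ij}$ for all $i,j$. Their {\sl value} and {\sl System Jacobian} are
\[
 v=\sum_j d_j-\sum_i c_i,\qquad \JS_{ij}=(A_{d_j-c_i})_{ij}.
\]
A nonzero term of $\det\JS$ is a transversal on which $d_j-c_i=\sigma_{ij}$. So if $\det\JS\not\equiv0$, then $(c,d)$ is a general offset vector in the sense of \cite{PNT}, $v$ is the value of a highest-value transversal (HVT), and
\begin{equation}\label{eq:det}
 \det\JS=\sum_{\text{HVTs }T}\operatorname{sign}(T)\prod_{(i,j)\in T}(A_{\sigma_{ij}})_{ij}.
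\end{equation}
The right side is the same for all general offset vectors.

Call $f$ {\sl amenable at $\xi$} if $\JS(\xi)$ is nonsingular for some feasible $c,d$. When $\xi$ lies on a smooth solution, this says that the $\Sigma$-method succeeds there.

The {\sl canonical} offsets are the elementwise smallest general offsets with $c\ge0$. Their largest $c_i$ is the {\sl depth} $\gamma$ of $f$. The structural index of \cite{Pryce} is $\gamma$ or $\gamma+1$.

\begin{lemma}\label{lm:basic}
Let $f$ be amenable at $\xi$.
\begin{enumerate}[(i)]
\item The matrix $[A_0,\ldots,A_q]$ has rank $n$ at $\xi$.
\item $\gamma\le(n-1)q$. After $\gamma$ is subtracted from the canonical offsets, they satisfy $\max c_i=0$, $\min c_i=-\gamma$ and $-\gamma\le d_j\le q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose a nonzero row vector $\lambda$ annihilates every $A_r(\xi)$. Let $a$ be the least $c_i$ with $\lambda_i\ne0$. Column $j$ of $\lambda A_{d_j-a}=0$ reads $\sum_{c_i=a}\lambda_i\JS_{ij}=0$, so $\JS(\xi)$ is singular.

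(ii) Suppose two consecutive distinct values among the canonical $c_i$ differ by more than $q$. Lower by 1 the $c_i$ above the gap and the $d_j$ matched to them by a HVT. The result is feasible, contradicting minimality. As $\min c_i=0$, the bound follows. The rest holds because $0\le d_j-c_i\le q$ on a HVT.
\end{proof}

We also use the matrix
\[
 M(\xi,h)=\sum_{r=0}^q A_r(\xi)h^{-r}.
\]
Let $\delta(\xi)$ be the degree of $\det M(\xi,h)$ in $1/h$, taken as $-\infty$ if the determinant vanishes identically. For feasible $c,d$,
\begin{equation}\label{eq:scale}
 M(\xi,h)=\diag(h^{c_i})\,\bigl(\JS(\xi)+O(h)\bigr)\,\diag(h^{-d_j}).
\end{equation}
Hence
\begin{equation}\label{eq:weak}
 \delta(\xi)\le v,\quad\text{with equality iff $\JS(\xi)$ is nonsingular.}
\end{equation}

\subsection{Three classes of reformulation}

Let $E=\{\xi\in\Omega\mid f(\xi)=0\}$. A {\sl reformulation} is a system $g=0$ in new variables $y$, defined near a point $\xi_0$ in one of the following ways.
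\begin{itemize}
\item {\sl Class L}: $x=Qy$ and $g=Pf$, with constant nonsingular $P,Q$.
\item {\sl Class R}: $x=Qy$ and $g=P(\xi)f$, with $Q$ constant, $P$ analytic, and both nonsingular. In this class only points of $E$ are considered.
\item {\sl Class N}: $x=\phi(t,y)$ and $g=\psi(t,f)$, with $\phi,\psi$ analytic and having nonsingular derivatives in their second arguments. If $\xi_0\in E$ we require $\psi(t,0)=0$.
\end{itemize}
Derivatives of $x$ are replaced using the chain rule, so $g$ again has order at most $q$.

The rank in Lemma~\ref{lm:basic}(i) is unchanged at $\xi_0$ by a reformulation. Points where it is less than $n$ can therefore be discarded, and {\em we assume from now on that it is $n$ throughout $\Omega$}. Then $E$ is an analytic manifold. In class R we take $E$ to be nonempty and connected, shrinking $\Omega$ if need be. This class permits {\em any} $n$ equations that define $E$ locally and have independent gradients.

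In classes L and R the matrix $M$ becomes $PMQ$ at the points considered, so $\delta$ is unchanged.

\section{Offsets as flags of subspaces}\label{sc:flags}

This section defines feasibility and the System Jacobian without reference to a basis. It then identifies the flags that come from reformulations.

\subsection{Definitions}

Each class has a field $\F$ and a derivation $D$. In class L, $\F$ consists of the quotients of analytic functions on $\Omega$, and in class R of those on $E$. In both we put $D=0$. In class N, $\F$ consists of the quotients of polynomials in $x^{(q+1)},x^{(q+2)},\ldots$ with coefficients analytic on $\Omega$, and $D$ is the total time derivative.

For $X\in\F^n$ define
\[
 L_rX=\sum_{k\ge r}\binom kr A_kD^{k-r}X\qquad(0\le r\le q).
\]
In class N this is the coefficient of $\eta^{(r)}$ in the first variation of $f$ when $x$ is varied by $\eta(t)X$. In the other classes $L_r=A_r$. Leibniz's rule gives
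\begin{equation}\label{eq:leib}
 L_r(\mu X)=\mu L_rX+\sum_{k>r}\binom kr(D^{k-r}\mu)\,L_kX\qquad(\mu\in\F).
\end{equation}

A {\sl flag} is an increasing family $V=(V_b)_{b\in\Z}$ of subspaces of $\F^n$, equal to $0$ for small $b$ and to $\F^n$ for large $b$. A basis $X_1,\ldots,X_n$ is {\sl adapted} to it, with {\sl weights} $d_j$, if each $V_b$ is spanned by the $X_j$ with $d_j\le b$. Any two flags have a common adapted basis. Inclusion, sum and intersection of flags, or of pairs of flags, are taken member by member.

Let $V$ have weights $d_j$ and $W$ have weights $c_i$, and put $v(V,W)=\sum d_j-\sum c_i$. The pair $(V,W)$ is {\sl feasible} if
\[
 L_rV_b\subseteq W_{b-r}\quad\text{for all $b,r$.}
\]
By \eqref{eq:leib} it suffices to check this on a basis of each $V_b$. For a feasible pair, \eqref{eq:leib} also shows that $L_r$ induces an $\F$-linear map $V_b/V_{b-1}\to W_{b-r}/W_{b-r-1}$. These maps together form
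\[
 \JS(V,W):\ \bigoplus_b V_b/V_{b-1}\longrightarrow\bigoplus_a W_a/W_{a-1}.
\]
The pair is {\sl tight} if it is feasible and this map is invertible.

Let the columns of $X$ and $Y$ be adapted bases of $V$ and $W$, and put $\widetilde A_r=Y^{-1}L_rX$. Feasibility says that $(\widetilde A_r)_{ij}=0$ for $r>d_j-c_i$. The matrix of $\JS(V,W)$ has entries $(\widetilde A_{d_j-c_i})_{ij}$.

A pair of flags in $\R^n$ is {\sl feasible at $\xi$} if $A_r(\xi)V_b\subseteq W_{b-r}$ for all $b,r$. In adapted bases \eqref{eq:scale} holds for such a pair, and hence so does \eqref{eq:weak}.

\subsection{Admissible subspaces}

A subspace of $\F^n$ is {\sl constant} if it has a basis of real vectors. Every subspace lies in a smallest constant one, spanned by the values of its members.

In class N, let $u$ stand for $x$ or for $f$. In either case $\mathrm dt,\mathrm du_1,\ldots,\mathrm du_n$ are independent. A subspace $U$ is {\sl $u$-integrable} if the Pfaffian system
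\[
 I(U)=\operatorname{span}\{\mathrm dt,\ \lambda\,\mathrm du\mid \lambda U=0\}
\]
satisfies the Frobenius condition, $\mathrm d\theta\equiv0$ modulo $I(U)$ for all $\theta\in I(U)$. Its first integrals are then locally functions of $(t,u)$, so $U$ itself depends locally only on $(t,u)$.

Every subspace $U$ lies in a smallest $u$-integrable one. To find it, start from $I=I(U)$ and repeatedly replace $I$ by its derived system $\{\theta\in I\mid \mathrm d\theta\equiv0 \bmod I\}$. After at most $n$ steps this gives the largest integrable subsystem \cite{EDS}, which still contains $\mathrm dt$. Only differentiation and linear algebra over $\F$ are needed.

The {\sl admissible} subspaces are as follows.
\begin{center}
\begin{tabular}{c|cc}
class & members of $V$ & members of $W$\\\hline
L & constant & constant\\
R & constant & all\\
N & $x$-integrable & $f$-integrable
\end{tabular}
\end{center}
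The {\sl hull} of a subspace is the smallest admissible subspace containing it. Restriction to a smaller connected domain enlarges $\F$, and the descriptions above show that it commutes with taking hulls. We restrict in this way without comment when a reformulation is only local.

\subsection{Results on flags and reformulations}

For a reformulation $g$, put $X=Q$, $Y=P^{-1}$ in classes L and R, and $X=\partial\phi/\partial y$, $Y=(\partial\psi/\partial f)^{-1}$ in class N. Integer vectors $c,d$ then define flags $V,W$, with the columns of $X,Y$ as adapted bases.

\begin{lemma}\label{lm:dict}
These flags are admissible. If $c,d$ are feasible for $g$, then $(V,W)$ is feasible and the matrix of $\JS(V,W)$ is the System Jacobian of $g$, restricted to $E$ in class R. Conversely, in classes L and N, feasibility of $(V,W)$ implies that $c,d$ are feasible for $g$.
\end{lemma}
\begin{proof}
In class N, $I(V_b)$ is spanned by $\mathrm dt$ and the $\mathrm dy_j$ with $d_j>b$. Likewise $I(W_a)$ is spanned by $\mathrm dt$ and the $\mathrm dg_i$ with $c_i>a$. Both are integrable. Admissibility is plain in the other classes. By the chain rule $\partial g/\partial y^{(r)}=Y^{-1}L_rX$; in class R this holds on $E$, where the terms with derivatives of $P$ vanish. The remaining assertions follow.
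\end{proof}

\begin{lemma}\label{lm:inv}
The integer $v(V,W)$ and the element $\det Y\det\JS/\det X$ of $\F$ are the same for all tight pairs $(V,W)$ and all adapted bases $X,Y$.
\end{lemma}
\begin{proof}
Two adapted bases of a flag differ, after ordering by weight, by a block-triangular matrix. Its block diagonal acts on the quotients and has the same determinant. So the choice of bases is immaterial. Given two tight pairs, take bases $X,Y$ adapted to both. The two sets of weights are then general offset vectors for the same matrices $\widetilde A_r$, and \eqref{eq:det} applies.
\end{proof}

The next lemma constructs the equations in class R. For a flag $V$ in $\R^n$ and $\xi\in E$, let
\[
 W^\circ_a(\xi)=\sum_r A_r(\xi)V_{a+r}.
\]
This is the smallest flag that is feasible with $V$ at $\xi$.

\begin{lemma}\label{lm:recomb}
Let $\xi_0\in E$, and suppose $v(V,W^\circ(\xi))\le\delta(\xi_0)$ for all $\xi\in E$ near $\xi_0$. Then equality holds near $\xi_0$, and some class R reformulation is amenable at $\xi_0$, with the weights of $W^\circ(\xi_0)$ and $V$ as offsets.
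\end{lemma}
\begin{proof}
By \eqref{eq:weak}, equality holds at $\xi_0$. Each $\rho_a=\dim W^\circ_a(\xi)$ is lower semicontinuous, and $v$ increases strictly with each $\rho_a$. So all the $\rho_a$ are constant on $E$ near $\xi_0$.

Take the columns of $Q$ adapted to $V$, with weights $d_j$. For each $a$, let $z^a$ comprise the coordinates $y_j^{(r)}$ with $r\ge d_j-a$, and let $w^a$ comprise the others and $t$. Then $\partial f/\partial z^a$ has rank $\rho_a$ on $E$. The projection of $E$ to the $w^a$-space therefore has constant rank
\[
 \dim E-(\dim z^a-\rho_a)=\dim w^a-(n-\rho_a).
\]
By the rank theorem its image is locally a submanifold of codimension $n-\rho_a$. So the gradients at $\xi_0$ of the functions of $w^a$ that vanish on $E$ form a space of dimension $n-\rho_a$.

These sets of functions decrease as $a$ increases. Working down from large $a$, choose $g_1,\ldots,g_n$ vanishing on $E$, with independent gradients, such that $g_i$ depends only on $w^{c_i-1}$. Here $c$ is the weight vector of $W^\circ(\xi_0)$.

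Both $f$ and $g$ define the submanifold $E$, so $g=Pf$ with $P$ analytic and nonsingular near $\xi_0$. By construction $g_i$ contains no $y_j^{(r)}$ with $r>d_j-c_i$. Thus $c,d$ are feasible for $g$ and have value $\delta(\xi_0)$. Now apply \eqref{eq:weak}.
\end{proof}

\section{Deciding whether a DAE can be made amenable}\label{sc:main}

Here \S\ref{ss:iter} states the iteration and \S\ref{ss:thm} proves it correct. Examples and limitations follow.

\subsection{The iteration}\label{ss:iter}

\begin{algorithm}\label{al:main}
Start with $V_b=0$ for $b<q$ and $V_b=\F^n$ for $b\ge q$. Repeat the following pass.
\begin{enumerate}
\item Put $W_a=\F^n$ for $a\ge0$. For $a<0$, let $W_a$ be the hull of the vectors $L_rX$, where $X$ runs through a basis of $V_b$ and $b-r\le a$.
\item If $\JS(V,W)$ is invertible, {\sl accept} and stop.
\item Otherwise choose $X_b\in V_b$ whose classes form a nonzero null vector of $\JS(V,W)$. For every $b$, replace $V_b$ by the hull of $V_b+\F X_{b+1}$.
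\item If $V_b\ne0$ for some $b<-(n-1)q$, {\sl reject} and stop.
\end{enumerate}
\end{algorithm}

Step 1 makes $(V,W)$ feasible. In step 3 the new $V_b$ lies in the old $V_{b+1}$, so $V$ remains a flag. The key fact is that no step adds anything that could have been avoided.

\begin{lemma}\label{lm:compare}
Let $(V^*,W^*)$ be an admissible tight pair with $V^*_q=W^*_0=\F^n$. Then $V\subseteq V^*$ and $W\subseteq W^*$ throughout the algorithm.
\end{lemma}
\begin{proof}
Initially $V\subseteq V^*$. Suppose this holds at the start of a pass. The vectors used for $W_a$ in step 1 lie in the admissible subspace $W^*_a$, so $W\subseteq W^*$. The null vector in step 3 satisfies
\[
 \sum_r L_rX_{a+r}\in W_{a-1}\subseteq W^*_{a-1}\quad\text{for every $a$.}
\]
Since $X_b\in V^*_b$, the classes of the $X_b$ in $V^*_b/V^*_{b-1}$ form a null vector of $\JS(V^*,W^*)$. That map is invertible, so $X_{b+1}\in V^*_b$ for all $b$. As $V^*_b$ is admissible, it contains the new $V_b$.
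\end{proof}

\subsection{The main theorem}\label{ss:thm}

Suppose the algorithm accepts in class N. The final subspaces are integrable, so they do not depend on derivatives of order above $q$. Call $\xi\in\Omega$ {\sl regular} if each of them has a basis that is analytic and linearly independent at $\xi$. The other points lie in the zero set of a nonzero analytic function.

\begin{theorem}\label{th:main}
Let $f$ be analytic and satisfy the standing assumptions of Section~\ref{sc:defs}. In each of the classes L, R and N, Algorithm~\ref{al:main} stops after at most $n^2q+1$ passes.
\begin{enumerate}[(i)]
\item If it rejects, no reformulation in the class is amenable at any point.
\item Suppose it accepts in class L or R, with final value $v$. Some reformulation in the class is amenable at $\xi$ if and only if $\delta(\xi)=v$. Such points form an open dense subset of $\Omega$, respectively $E$. At each of them the final pair yields an amenable reformulation $g$.
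\item Suppose it accepts in class N. Near each regular point $\xi$ the final pair yields a reformulation $g$ whose System Jacobian is not identically singular. If any class N reformulation is amenable at $\xi$, then $g$ is.
\item In (ii) and (iii), the depth of $g$ is at most that of any reformulation in the class that is amenable at some point.
\end{enumerate}
\end{theorem}

\begin{proof}
A pass that does not stop enlarges one of the $nq$ subspaces $V_b$ with $-(n-1)q\le b<q$. There are at most $n^2q$ such passes.

Suppose a reformulation $g^*$ of depth $\gamma^*$ is amenable somewhere. Shift its canonical offsets as in Lemma~\ref{lm:basic}(ii). By Lemma~\ref{lm:dict} they give an admissible tight pair with $V^*_q=W^*_0=\F^n$. Lemma~\ref{lm:compare} now shows that, throughout the algorithm,
\begin{equation}\label{eq:bound}
 V_b=W_b=0\quad\text{for }b<-\gamma^*.
\end{equation}

(i) Since $\gamma^*\le(n-1)q$, \eqref{eq:bound} excludes rejection.

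(ii) By \eqref{eq:scale} over $\F$, the determinant of $M$ has degree $v$ in $1/h$. So $\delta=v$ on an open dense set. If $g^*$ is amenable at $\xi$, its value is $\delta(\xi)$ by \eqref{eq:weak} and is $v$ by Lemma~\ref{lm:inv}.

Conversely let $\delta(\xi)=v$. In class L choose real adapted bases $X,Y$ and put $Q=X$, $P=Y^{-1}$. Lemma~\ref{lm:dict} and \eqref{eq:weak} show that $g$ is amenable at $\xi$. In class R, the rank of a matrix at a point is at most its rank over $\F$. So $\dim W^\circ_a(\xi')\le\dim W_a$ for all $\xi'\in E$, and
\[
 v(V,W^\circ(\xi'))\le v=\delta(\xi).
\]
Lemma~\ref{lm:recomb} supplies $g$. It also gives equality here, so the offsets of $g$ are the weights of $W$ and $V$.

(iii) Near $\xi$ the systems $I(V_b)$ are nested, analytic, integrable and of constant rank. Apply the Frobenius theorem to each, beginning with the smallest and extending the list of first integrals. This gives functions $y_j(t,x)$ such that $I(V_b)$ is spanned by $\mathrm dt$ and the $\mathrm dy_j$ with $d_j>b$. They are coordinates, and the columns of $\partial x/\partial y$ are adapted to $V$.

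The systems $I(W_a)$ give functions $g_i=\psi_i(t,f)$ in the same way. If $\xi\in E$, subtract $\psi(t,0)$. By Lemma~\ref{lm:dict} the weights are feasible for $g$, and its System Jacobian represents the invertible map $\JS(V,W)$.

If $g^*$ is amenable at $\xi$, Lemma~\ref{lm:inv} shows that the determinants of the two System Jacobians differ by an analytic factor that does not vanish at $\xi$. So $g$ is amenable there.

(iv) The offsets found for $g$ satisfy $c_i\le0$, and $c_i\ge-\gamma^*$ by \eqref{eq:bound}. Adding $\gamma^*$ gives general offsets with $0\le c_i\le\gamma^*$. The canonical offsets are no larger.
\end{proof}

The pair $(V^*,W^*)$ in this proof has $\max c_i=0$, so $W^*_{-1}\ne\F^n$. One may therefore also reject as soon as $W_{-1}=\F^n$.

\subsection{Examples}

Angle brackets denote spans, and $e_j$ is the $j$th unit vector.

\begin{example}\label{ex:gp}
For $\eta\ne0,-1$, the system of Gear and Petzold \cite{GP} is
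\[
 0=x_1+\eta tx_2-u_1(t),\qquad 0=x_1'+\eta tx_2'+(1+\eta)x_2-u_2(t),
\]
with given $u_1,u_2$. The first null vector is $X=(-\eta t,1)^T$.

In class N this gives $V_0=\langle X\rangle$. Now $L_1X=0$ and $L_0X=L_1e_1=e_2$, so the second pass gives $V_{-1}=\langle X\rangle$ and $V_0=\F^2$. Then $W_{-1}=\langle e_2\rangle$ and the algorithm accepts. It has found the variable $y_1=x_1+\eta tx_2$.

In classes L and R the hull of $X$ is $\F^2$. The same null vector recurs, giving $V_{-1}=W_{-1}=\F^2$, and the system is rejected.
\end{example}

\begin{example}
Let $\omega=x_1'-x_2x_3'$ and
\[
 f=(\omega-x_1,\ \ x_2-x_1\omega,\ \ x_3-x_1^2\omega).
\]
In class N, the proof of Lemma~\ref{lm:compare} puts the whole null space of $A_1$ into $V^*_0$. The form $\mathrm dx_1-x_2\,\mathrm dx_3$ is not integrable, so $V^*_0=\F^3$. Hence $W^*_{-1}$ contains $(1,-x_1,-x_1^2)^T$. Since $x_1$ varies along the level sets of $(t,f)$, the hull of this vector is $\F^3$. So no class N reformulation is amenable.

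In class R, adding multiples of $f_1$ turns the last two equations into $x_2=x_1^2$ and $x_3=x_1^3$. Then $\det\JS=1-3x_1^2x_2$. With Example~\ref{ex:gp}, this shows that each of R and N repairs systems that the other cannot.
\end{example}

\begin{example}
The system $f=(x_1+x_2',\ x_1'+x_2''+x_2)$ has a unique solution, since $f_2-f_1'=x_2$. In every class the successive weights of $e_1,e_2$ in $V$ are $(2,2)$, $(1,2)$, $(0,1)$, $(-1,0)$, and then $W_{-1}=\F^2$. None of the three classes repairs it, although one differentiation does.
\end{example}

\subsection{Caveats}

The signature matrix used here is the true one, so terms that cancel in a reformulation must actually be removed before it is given to an SA code. In class N the decision needs only differentiation, arithmetic and tests for zero in $\F$, but finding $\phi$ and $\psi$ means integrating Pfaffian systems.

The solutions of \eqref{eq:dae} may all lie among the points that are not regular. In that case an acceptance in class N gives no conclusion about them. Finally, we have not solved the problem for the larger class obtained by composing reformulations from R and N.

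\section{Amenability and direct discretisation}\label{sc:num}

Replace each $x^{(r)}$ in \eqref{eq:dae} by the backward difference quotient $\nabla^rx_k/h^r$. For $q=1$ this is the implicit Euler method. The derivative of the resulting equations with respect to $x_k$ is $M(\xi,h)$. This section shows that the behaviour of $M$ as $h\to0$ detects amenability in classes L and R.

\subsection{Two lemmas on lattices}

Let $\OO=\R[[h]]$, with quotient field $\R((h))$. The {\sl order} of a Laurent series is its least exponent. A set of matrices is {\sl bounded} if the orders of their entries are bounded below. A {\sl lattice} is an $\OO$-module lying between $h^m\OO^n$ and $h^{-m}\OO^n$ for some $m$.

\begin{lemma}\label{lm:bounded}
Let $\mathcal S$ be a bounded set of $n\times n$ matrices of rational functions of $h$. Either some finite product of them has spectral radius at least $Ch^{-1/n}$, for some $C>0$ and all small $h>0$, or they all map some lattice into itself.
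\end{lemma}
\begin{proof}
Let $\Pi$ be the set of finite products, including the identity. If a characteristic polynomial of a member of $\Pi$ has a coefficient of negative order, the first alternative holds. Otherwise extend the order to an algebraic closure of $\R((h))$. All eigenvalues of members of $\Pi$ then have order at least 0.

Over that field, put $\mathcal S$ simultaneously into block-triangular form with irreducible diagonal blocks. By Burnside's theorem \cite{CR}, the blocks of members of $\Pi$ in a given diagonal position span the full matrix algebra. Choose a basis $B_k$ among them. For any such block $B$, the trace of $BB_k$ is a sum of eigenvalues of a member of $\Pi$, so it has order at least 0. The trace form is nondegenerate, so these blocks $B$ are bounded.

Any block of a member of $\Pi$ is a sum of products. Each product has at most $n-1$ off-diagonal blocks from $\mathcal S$, separated by diagonal blocks from $\Pi$. Hence $\Pi$ is bounded, and $\sum_{B\in\Pi}B\OO^n$ is an invariant lattice.
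\end{proof}

A lattice $\Lambda$ defines a flag in $\R^n$ by
\[
 V_b(\Lambda)=\{Z\mid Zh^b+O(h^{b+1})\in\Lambda\}.
\]

\begin{lemma}\label{lm:lead}
Let $\Lambda$ be a lattice, $\delta(\xi_0)$ finite, and $\Lambda'=M(\xi_0,h)\Lambda$. The pair $(V(\Lambda),V(\Lambda'))$ has value $\delta(\xi_0)$. It is feasible at each $\xi$ such that $A_r(\xi)h^{-r}\Lambda\subseteq\Lambda'$ for all $r$.
\end{lemma}
\begin{proof}
Take elements of $\Lambda$ with leading terms $X_jh^{d_j}$, where the $X_j$ are adapted to $V(\Lambda)$. Repeated cancellation of leading terms shows that they are an $\OO$-basis. So the determinant of any basis of $\Lambda$ has order $\sum d_j$, and likewise for $\Lambda'$. Thus $\sum c_i=\sum d_j-\delta(\xi_0)$. The last assertion follows on taking leading terms.
\end{proof}

\subsection{The modified Newton iteration}

DAE codes keep a factorised matrix $M(\xi_0,h)$ while the point moves to $\xi$ and the step changes to $\lambda h$; see \cite{BCP}. The derivative of the iteration map is then
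\[
 B(\xi,\lambda;h)=I-M(\xi_0,h)^{-1}M(\xi,\lambda h).
\]

\begin{theorem}\label{th:newton}
Let $\delta(\xi_0)$ be finite.
\begin{enumerate}[(i)]
\item Suppose some class L reformulation is amenable at $\xi_0$. Then there are norms $\|\cdot\|_h$ on $\R^n$ and a fixed neighbourhood of $(\xi_0,1)$ on which $\|B(\xi,\lambda;h)\|_h\le\frac12$ for all small $h>0$.
\item Otherwise, every neighbourhood of $(\xi_0,1)$ contains points $(\xi_k,\lambda_k)$, $k=1,\ldots,m$, such that $\prod_kB(\xi_k,\lambda_k;h)$ has spectral radius at least $Ch^{-1/n}$, for some $C>0$ and all small $h>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $T_h=Q\diag(h^{d_j})$ and $\|z\|_h=|T_h^{-1}z|$. By \eqref{eq:scale} for the reformulation,
\[
 T_h^{-1}BT_h=I-\JS(\xi_0)^{-1}\diag(\lambda^{c_i})\,\JS(\xi)\diag(\lambda^{-d_j})+O(h).
\]
This is uniformly small near $(\xi_0,1)$.

(ii) By Cramer's rule the entries of $B$ have order at least $-nq$. If the conclusion fails for some neighbourhood, Lemma~\ref{lm:bounded} gives a lattice $\Lambda$ such that $M(\xi,\lambda h)\Lambda\subseteq\Lambda'=M(\xi_0,h)\Lambda$ throughout it. Taking $q+1$ values of $\lambda$ and inverting a Vandermonde matrix gives $A_r(\xi)h^{-r}\Lambda\subseteq\Lambda'$ for all $r$.

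By Lemma~\ref{lm:lead} there is a constant pair of value $\delta(\xi_0)$ that is feasible near $\xi_0$. By analyticity it is feasible everywhere. Lemma~\ref{lm:dict} and \eqref{eq:weak} give a class L reformulation amenable at $\xi_0$.
\end{proof}

\subsection{Error propagation}

The linearised scheme $\sum_rA_rh^{-r}\nabla^re_k=0$ expresses $e_k$ in terms of earlier errors through the matrices
\[
 G_r(\xi;h)=M(\xi,h)^{-1}A_r(\xi)h^{-r},\qquad \xi\in E.
\]
For $q=1$ it reads $e_k=G_1e_{k-1}$, and $G_0=I-G_1$. By \eqref{eq:weak}, amenability in class R forces $\delta$ to be locally constant on $E$, so we assume this.

\begin{theorem}\label{th:euler}
Let $\delta$ be finite and constant on $E$ near $\xi_0$.
\begin{enumerate}[(i)]
\item Suppose some class R reformulation is amenable at $\xi_0$. Then there are norms $\|\cdot\|_h$ in which the $G_r(\xi;h)$ are uniformly bounded, for $\xi\in E$ near $\xi_0$ and small $h>0$.
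\item Otherwise, in every neighbourhood of $\xi_0$ in $E$, some fixed finite product of matrices $G_r(\xi;h)$ has spectral radius at least $Ch^{-1/n}$, for some $C>0$ and all small $h>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) On $E$ the factor $P(\xi)$ cancels from $G_r$. For the reformulation, each $A_rh^{-r}$ has the form $\diag(h^{c_i})\,O(1)\,\diag(h^{-d_j})$. With \eqref{eq:scale} this gives $T_h^{-1}G_rT_h=O(1)$.

(ii) If the conclusion fails, Lemma~\ref{lm:bounded} gives a lattice $\Lambda$ with $A_r(\xi)h^{-r}\Lambda\subseteq M(\xi,h)\Lambda$ for all $\xi\in E$ near $\xi_0$. Put $V=V(\Lambda)$. By Lemma~\ref{lm:lead}, applied at $\xi$, the flag $V$ belongs to a pair of value $\delta(\xi)$ that is feasible at $\xi$. Since $W^\circ(\xi)$ is the smallest feasible partner of $V$,
\[
 v(V,W^\circ(\xi))\le\delta(\xi)=\delta(\xi_0).
\]
Lemma~\ref{lm:recomb} gives a class R reformulation amenable at $\xi_0$.
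\end{proof}

In Example~\ref{ex:gp}, the product of the matrices $G_1$ at times $t_1,t_2$ has trace $-\eta^2(t_1-t_2)^2/((1+\eta)h)^2$, in agreement with (ii). In both theorems the points in (ii) stay fixed as $h\to0$. The theorems concern stability on a neighbourhood independent of $h$, and do not assert divergence along every smooth solution.

\section{Fine blocks and the fine-block graph without coordinates}\label{sc:blocks}

In this section the class is L, the algorithm is assumed to accept, and a {\sl form} means a reformulation with $\det\JS\not\equiv0$. Constant subspaces are identified with subspaces of $\R^n$.

We use the following results of \cite[\S\S4--5]{PNT}. The {\sl fine blocks} of a form are the diagonal blocks of an irreducible upper block-triangular form of $\JS$, and they do not depend on the offsets. On block $l$, any general offsets equal fixed {\sl local offsets} plus a {\sl lead time} $K_l$, which is the least $c_i$ in the block. The lead-time vectors are exactly the integer solutions of inequalities $K_l-K_k\ge w_{kl}$. The {\sl fine-block graph} (FBG) has an edge $k\to l$ of weight $w_{kl}$ for each inequality.

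Two blocks are {\sl equivalent} if they have the same local offsets and their Jacobians, as functions on $\Omega$, are related by constant invertible row and column operations that mix only rows, or columns, of equal local offset. A form is {\sl finest} if it has the greatest possible number of fine blocks.

\subsection{Uniqueness of the finest form}

Let $\T$ be the set of constant tight pairs. The sum and intersection of feasible pairs $\pi,\rho$ are feasible. Common adapted bases show that
\[
 v(\pi+\rho)+v(\pi\cap\rho)=v(\pi)+v(\rho).
\]
By \eqref{eq:weak}, the tight pairs are the feasible pairs of least value. So $\T$ is closed under sum and intersection.

For $\rho\subseteq\pi$ in $\T$, the {\sl quotient} $\pi/\rho$ consists of the spaces $V_b(\pi)/V_b(\rho)$ and $W_a(\pi)/W_a(\rho)$, with the maps between them induced by all $A_r(\xi)$. Its total dimension is finite. The modular law and the isomorphism $(\pi+\rho)/\rho\cong\pi/(\pi\cap\rho)$ hold member by member. The Jordan--H\"older theorem therefore applies: all maximal chains in $\T$ from $\rho$ to $\pi$ have the same successive quotients, up to order and isomorphism. We call these the {\sl factors} of $\pi/\rho$.

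Let $\tau$ add 1 to all weights, so that $V_b(\tau\pi)=V_{b-1}(\pi)$ and $\tau\pi\subseteq\pi$. The {\sl type} of a factor is its isomorphism class up to such shifts.

\begin{theorem}\label{th:unique}~
\begin{enumerate}[(i)]
\item Any two finest forms have the same fine blocks, up to order and equivalence.
\item The fine blocks of any form can be subdivided, by a further class L change, into those of a finest form of no greater depth. In particular, some form is both finest and of least depth.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\rho\subseteq\pi$, count the factors of $\pi/\tau\rho$ along the chains
\[
 \tau\rho\subseteq\tau\pi\subseteq\pi
 \qquad\text{and}\qquad
 \tau\rho\subseteq\rho\subseteq\pi.
\]
The quotients $\tau\pi/\tau\rho$ and $\pi/\rho$ have the same types. Hence so do $\pi/\tau\pi$ and $\rho/\tau\rho$, counted with multiplicity. Comparing any two pairs with their intersection, we see that this list of types is the same for all $\pi\in\T$. Let $p$ be its length.

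Take a form with $m$ fine blocks, and let $\pi$ be the pair of its canonical offsets. Order the blocks so that $\JS$ is upper block-triangular. Below the diagonal blocks the offset inequalities are strict. So adding 1 to the offsets in blocks $l+1,\ldots,m$ gives a tight pair $\pi_l$, and
\begin{equation}\label{eq:chain}
 \tau\pi=\pi_0\subset\pi_1\subset\cdots\subset\pi_m=\pi.
\end{equation}
The quotient $\pi_l/\pi_{l-1}$ is the $l$th diagonal block of $\JS$, graded by its offsets. In particular $m\le p$.

Now refine \eqref{eq:chain} to a maximal chain, of length $p$, and keep the notation. The subspaces $V_b(\pi_l)$, for all $b$ and $l$, are totally ordered, because $V_b(\pi_0)=V_{b-1}(\pi_p)$. They therefore have a common adapted basis, and so do the $W_a(\pi_l)$. In these bases $\JS$ is block-triangular with diagonal blocks $\pi_l/\pi_{l-1}$. The blocks are square, since all the $\pi_l$ have the same value.

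The new form has at least $p$ fine blocks, hence exactly $p$, and it still has the weights of $\pi$ as offsets. This proves (ii). In any finest form the chain \eqref{eq:chain} is maximal, so its blocks realise the fixed list of types. This proves (i).
\end{proof}

\subsection{An intrinsic fine-block graph}

Different finest forms can have different couplings between their blocks. The next result gives a form with no unnecessary coupling.

\begin{theorem}\label{th:fbg}
Suppose the blocks of a finest form are pairwise inequivalent. Then there is a finest form $g$ whose general offset vectors give every pair in $\T$. The lead-time vectors of any other finest form are among those of $g$. Hence, for any two blocks, the greatest weight of a path from one to the other in the FBG is least for $g$, among all finest forms.
\end{theorem}

The weight is taken as $-\infty$ if there is no path.

\begin{proof}
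We first show that for $\rho,\rho'\in\T$ and $\zeta=\rho\cap\rho'$,
\begin{equation}\label{eq:disjoint}
 \text{$\rho/\zeta$ and $\rho'/\zeta$ have no type in common.}
\end{equation}
The pairs $\zeta+\tau^m\rho$, $m\ge0$, descend from $\rho$ to $\zeta$. The $m$th successive quotient is isomorphic to $\tau^m\rho/((\zeta\cap\tau^m\rho)+\tau^{m+1}\rho)$. Since $\tau^m\zeta\subseteq\zeta\cap\tau^m\rho$, this is a shifted quotient of $\rho/(\zeta+\tau\rho)$. So every type in $\rho/\zeta$ occurs in $\rho/(\zeta+\tau\rho)$, and likewise for $\rho'$.

Put $\theta=\rho+\rho'$. By the modular law, the first two quotients of
\[
 \theta\supseteq\rho'+\tau\rho\supseteq\zeta+\tau\theta\supseteq\tau\theta
\]
are $\rho/(\zeta+\tau\rho)$ and $\rho'/(\zeta+\tau\rho')$. Each type occurs only once in $\theta/\tau\theta$, which proves \eqref{eq:disjoint}.

Extend a maximal chain \eqref{eq:chain} to all $k\in\Z$ by $\pi_{k-p}=\tau\pi_k$, and let
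\[
 \T_k=\{\rho\in\T\mid\rho\subseteq\pi_k,\ \rho\not\subseteq\pi_{k-1}\}.
\]
For $\rho\in\T_k$, maximality gives $\rho+\pi_{k-1}=\pi_k$. Thus $\rho/(\rho\cap\pi_{k-1})\cong\pi_k/\pi_{k-1}$. If two members of $\T_k$ had their intersection inside $\pi_{k-1}$, this factor would violate \eqref{eq:disjoint}. So $\T_k$ is closed under intersection.

For each $b$ there is therefore a least subspace among the $V_b(\rho)$, $\rho\in\T_k$. It maps onto $V_b(\pi_k)/V_b(\pi_{k-1})$. Choose inside it a subspace $U_{k,b}$ that maps isomorphically onto this quotient. Do so for $1\le k\le p$, and extend by $U_{k-p,b+1}=U_{k,b}$. Then $\R^n=\bigoplus_kU_{k,b}$, and the decomposition is the same for every $b$.

Take any $\rho\in\T$. If $\rho\cap\pi_k\in\T_k$, then $U_{k,b}\subseteq V_b(\rho)$. Otherwise
\[
 V_b(\rho)\cap V_b(\pi_k)=V_b(\rho)\cap V_b(\pi_{k-1}).
\]
By induction on $k$, $V_b(\rho)$ is the sum of those $U_{k,b}$ that it contains. So bases of the $U_{k,b}$ together form a basis adapted to every $V(\rho)$. Treat $W$ in the same way, and let $g$ be the resulting form. Every member of $\T$ is an offset vector of $g$. The form is finest because its bases are adapted to a maximal chain.

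For $\rho\in\T$, the lead time $K_l$ is the least $a$ at which the factor of type $l$ in $\rho/\tau\rho$ has a nonzero $W_a$ component. This does not refer to coordinates, which proves the second assertion. Finally, in a solvable system $K_l-K_k\ge w_{kl}$, the infimum of $K_l-K_k$ over all solutions is the greatest weight of a path from $k$ to $l$. The largest solution set has the least infima.
\end{proof}

The hypothesis is a real restriction. It fails, for instance, if two $1\times1$ blocks have the same order and constant Jacobians.

\section{Conclusion}\label{sc:concl}

\subsection{Application of the theory}

When SA fails, Algorithm~\ref{al:main} either finds a repair of least depth in the chosen class or proves that the class contains none. In the latter case one must go outside the class, for instance by the differentiations used in \cite{TNP,Oki}.

Section~\ref{sc:num} gives a reason why SA is so often relevant to problems that direct solvers handle well. If the modified Newton matrices contract on a neighbourhood independent of the step, the problem is a constant linear change away from an amenable one. Section~\ref{sc:blocks} fixes how far such changes can split the linear systems that SA produces. They may destroy sparsity, which must be weighed against the gain.

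\subsection{Computational costs}

In classes L and R no symbolic work is needed for the decision. In class L, draw $n^2$ random points of $\Omega$ from a distribution with a density. Almost surely the values of each $A_r$ at these points span the space of all its values, so step 1 is real linear algebra.

In both classes, carry out each pass at a fresh random point, of $\Omega$ or of $E$ respectively. Almost surely all ranks there equal the ranks over $\F$. A null vector at that point is then the value of one over $\F$, so its components lie in the hulls of step 3. Adding just these components preserves Lemma~\ref{lm:compare} and the bound on the number of passes. The decision thus takes $O(n^2q)$ evaluations of $A_0,\ldots,A_q$ and a number of exact arithmetic operations polynomial in $n$ and $q$, and it is correct with probability one.

In class N the number of passes has the same bound, but repeated differentiation can make the expressions grow, and we claim no polynomial bound.

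\end{document}
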